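# Undecidability Results for Gromov-Wasserstein and Gromov-Monge Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mémoli and Needham showed that Gromov-Wasserstein (GW) and Gromov-Monge (GM) distances agree for non-atomic measures. We ask whether one can tell, from the measures, if this common value is attained by a map. We show that no algorithm can do so, already for weighted finite unions of round circles in $\mathbb R^5$ with rational data. For flat tori in $\mathbb R^9$ the problem is $\Sigma^1_1$-complete, and on one fixed pair of compact surfaces, the pairs of smooth positive densities that admit an optimal map form a complete analytic, hence non-Borel, set. These results hold for GW distance with squared distances or inner products, for isometry-invariant Monge distance, and for classical quadratic optimal transport. We also prove a non-Borel result for the embedding formulation of GM distance, for every exponent.

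## 1 Introduction

Gromov-Wasserstein (GW) distance compares two spaces by optimizing over couplings of their measures. Gromov-Monge (GM) distance optimizes the same objective over measure-preserving maps. Mémoli and Needham [12] separate two problems about this pair. Their *Monge Map Problem* [12, Problem 2.17], which goes back to Sturm [16, Challenge 3.6], asks when GW distance is realized by a map. Its relaxation [12, Problem 3.1] asks only when the two distances are equal.

The relaxation has a uniform answer for non-atomic spaces: equality holds [12, Theorem 2]. Work on the Monge Map Problem has instead produced sufficient conditions and examples. This paper concerns the following **main question**: how much harder is the Monge Map Problem than its relaxation, and can there be a checkable necessary and sufficient condition for the existence of an optimal map?

To be precise, let $\mu,\nu$ be compactly supported probability measures on $\mathbb R^d$. We consider four *Euclidean problems*, each a minimization over couplings $\pi$ of $\mu$ and $\nu$:

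$$\int\|x-y\|^2\,d\pi,\tag{W}$$

$$\min_{T\in E(d)}\int\|Tx-y\|^2\,d\pi,\tag{Iso}$$

$$\iint\big(\langle x,x'\rangle-\langle y,y'\rangle\big)^2\,d\pi\,d\pi,\tag{IP}$$

$$\iint\big(\|x-x'\|^2-\|y-y'\|^2\big)^2\,d\pi\,d\pi.\tag{Q}$$

Here $E(d)$ is the Euclidean isometry group. Problems (IP) and (Q) define $\mathrm{GW}_2$ on the inner product and quadratic Euclidean classes of [12]. Restricting (Iso) to maps gives the isometry-invariant Monge distance $\mathrm M_2^{\mathrm{iso}}$. A problem is **realized by a map** if some minimizer is induced by a measure-preserving map. Our main contributions are:

- Every finite system of local constraints on measurable colorings of a circle or torus can be encoded, in a fixed dimension, as the question of whether a Euclidean problem is realized by a map (Theorem 1).
- For each Euclidean problem, this question is undecidable for rational measures on finitely many circles in $\mathbb R^5$ (Theorem 2). The optimal value, in contrast, is computable to any precision.
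- For rational measures on finitely many flat tori in $\mathbb R^9$, the question is $\Sigma^1_1$-complete (Theorem 3). It is therefore not expressible in first-order arithmetic.
- On a fixed pair of compact surfaces, the smooth positive densities for which the answer is positive form a complete analytic set (Theorem 4). So no Borel condition on the densities characterizes existence.
- For compact metric measure spaces, attainment of $\mathrm{GM}^{\mathrm{em}}_p$, $p\in[1,\infty]$, and of $\mathrm{GM}_\infty$ is not a Borel property (Theorem 5).

Section 2 fixes terminology and reviews earlier work. Section 3 proves the encoding theorem, and Section 4 derives the Euclidean results from it. Section 5 treats metric measure spaces.

## 2 Monge Map Problems

### 2.1 Distances

A measure-preserving map $\phi$ induces the coupling $\pi_\phi=(\mathrm{id}\times\phi)_\#\mu$. For non-atomic measures, the infimum of each Euclidean problem over such couplings equals its minimum over all couplings, by [13] for (W) and (Iso) and by [12, Theorem 2] for (IP) and (Q). Being realized by a map then means that the Monge infimum is attained.

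For compact metric measure spaces (mm-spaces), $\mathrm{GW}_\infty$ is the minimum over couplings of

$$\mathrm{dis}_\infty(\pi)=\sup\{|d_X(x,x')-d_Y(y,y')| : (x,y),(x',y')\in\operatorname{supp}\pi\}.$$

Sturm's distance $\mathrm{GW}^{\mathrm{em}}_p$ [15] is the infimum of $\|d_Z\|_{L^p(\pi)}$ over couplings and over isometric embeddings of both spaces into a metric space $Z$. Restricting to maps defines $\mathrm{GM}_\infty$ and $\mathrm{GM}^{\mathrm{em}}_p$ [12]. We say that $\mathrm{GW}^{\mathrm{em}}_p$ is realized by a map if its infimum is attained by some $Z$ and some $\pi_\phi$.

### 2.2 Rational Measures and Complexity

Throughout, $S\subset\mathbb R^m$ is either the unit circle in $\mathbb C$ ($m=2$) or the torus $\{|z_1|=|z_2|=2^{-1/2}\}\subset\mathbb C^2$ ($m=4$). We put $d=2m+1$, so $d=5$ or $d=9$. Let $\lambda$ be the uniform probability measure on $S$. Let $\Gamma$ be the group of rational orthogonal matrices that preserve $S$; they also preserve $\lambda$.

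**Definition 2.1.** A **sheet** is the image of $S$ under a map $s\mapsto As+b$ into $\mathbb R^d$, where $A$ and $b$ have rational entries and $A^TA$ is a positive multiple of the identity. A **rational measure** is a finite convex combination, with rational coefficients, of uniform measures on sheets.

A rational measure is non-atomic and is described by finitely many integers.

A set of integers is $\Sigma^1_1$ if it is defined by an existential quantifier over integer sequences followed by an arithmetical condition. It is $\Sigma^1_1$-**complete** if, in addition, every $\Sigma^1_1$ set reduces to it by a computable map. Similarly, an analytic subset of a Polish space is **complete** if every analytic subset of $\mathbb N^{\mathbb N}$ is a continuous preimage of it. Complete analytic sets are not Borel. We use two classical examples.

- It is $\Sigma^1_1$-complete to decide, given a finite set of Wang tiles and a tile $\tau_0$, whether the set tiles $\mathbb N\times\mathbb N$ with $\tau_0$ occurring infinitely often in the bottom row (Harel [9]).
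- The set of trees on $\mathbb N$ that have an infinite branch is complete analytic [10, Theorem 27.1].

### 2.3 Related Work

If $\mu$ is absolutely continuous, Brenier's theorem [3] realizes (W) and (Iso) by maps. Under the same hypothesis, Dumont, Lacombe and Vialard [4], improving on Vayer [18], realize (IP) by a map and (Q) by a coupling carried by two graphs. The preprint [19] gives conditions under which all optimal couplings are maps. For measures on curves, optimal couplings can split mass [6]. We know of no earlier undecidability or non-Borel result for the existence of optimal maps, even for (W).

Two recent hardness results concern optimal values. Computing GW distance between finite spaces is NP-hard [2], and Toneian [17] constructs Borel transport costs with non-Borel value functions. Our Euclidean costs are polynomial, and our values are continuous and computable.

Several ideas below come from elsewhere. Laczkovich [11] used an irrational rotation to obstruct a measurable matching. Undecidability of local problems on grids is known in distributed computing and descriptive combinatorics [1, 7, 8]. In particular, Section 4.1 adapts the device of Brandt et al. [1] in which an impossible two-coloring forces a computation to start. Reading analytic completeness as the absence of a criterion follows [5]. The main new ingredient is the geometric construction of Sections 3.2 and 3.3.

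## 3 Encoding Constraint Systems

**Definition 3.1.** A **constraint system** over $S$ has finitely many unknown measurable functions $f_i$ from $S$ to finite sets. It has finitely many constraints of the form

$$\big(f_{i_1}(\gamma_1s),\dots,f_{i_r}(\gamma_rs)\big)\in\mathcal R\quad\text{for }\lambda\text{-a.e. }s\text{ with }\chi(s)>0 .$$

Here $\gamma_j\in\Gamma$, $\mathcal R$ is a finite relation, and the **cutoff** $\chi:S\to[0,\infty)$ is smooth. A constraint is **unconditional** if $\chi\equiv1$. The **finite data** of the system is everything except the cutoffs.

**Theorem 1.** *From the finite data of a constraint system one can compute two finite disjoint unions of sheets $X,Y\subset\mathbb R^d$ with the following property. For every choice of cutoffs there are probability measures $\mu$ on $X$ and $\nu$ on $Y$, with smooth positive densities, such that each of (W), (Iso), (IP) and (Q) is realized by a map if and only if the system is solvable.*

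*The densities depend continuously on the cutoffs in the $C^\infty$ topology. If all constraints are unconditional, then $\mu$ and $\nu$ are rational measures, computable from the system.*

We will arrange that almost every $x\in X$ has exactly two admissible destinations, and that splitting all mass equally between them is optimal. An optimal map must then make a measurable system of binary choices.

The difficulty is that (Iso), (IP) and (Q) are nonlinear in the matrix $\int xy^T d\pi$, and this tends to break ties between admissible couplings. We overcome it by giving all admissible couplings the same matrix. This is achieved by drawing a graph whose edges sweep out zero area.

### 3.1 Balance Problems

**Definition 3.2.** A **balance problem** is a finite loopless directed multigraph of maximum degree at most six. Each edge $e$ has a label $\gamma_e\in\Gamma$ and a smooth weight $w_e:S\to(0,\infty)$. A solution is a family of measurable signs $\sigma_e:S\to\{\pm1\}$ such that, at every vertex $u$ and for a.e. $s$,

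$$\sum_{e\text{ leaves }u}(w_e\sigma_e)(s)=\sum_{e\text{ enters }u}(w_e\sigma_e)(\gamma_e^{-1}s).\tag{1}$$

**Lemma 3.3.** *Every constraint system is solvable if and only if an associated balance problem is. The graph and labels are computable from the finite data. Each weight is a positive integer, or a positive integer plus a cutoff, and is specified by the finite data.*

*Proof.* Write $\mathrm{NAE}(a,b,c)$ for the statement that three signs are not all equal. We first use the standard reduction to such clauses (see [14]).

Encode each unknown by finitely many signs, with $+1$ meaning false, and write each relation as a conjunction of three-term disjunctions, using auxiliary signs. Introduce a further unknown sign $o$. The clause $\mathrm{NAE}(a,b,b)$ expresses $b=-a$. When $o=+1$, the disjunction $a\vee b\vee c$ holds exactly when some $h$ satisfies $\mathrm{NAE}(a,b,h)$ and $\mathrm{NAE}(-h,c,o)$.

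Rewrite each constraint in this way, evaluating $o$ and fresh auxiliary unknowns at $s$, and keeping the cutoff. Add unconditional clauses expressing $o(\gamma s)=o(s)$ for every $\gamma$ that occurs. A solution of the old system gives one of the new system with $o\equiv1$. Conversely, multiplying all unknowns by $o$ turns any solution into one with $o\equiv 1$. So we may assume that all constraints are NAE clauses.

Next we build a graph that also has *loose* edges, which leave a vertex and have no other endpoint. Labels are the identity unless specified.

For an unknown $f$ with $r$ occurrences, take vertices $u_1,\dots,u_r$. Attach a loose edge of weight $r$ to $u_1$, and an edge of weight $r-j$ from $u_j$ to $u_{j+1}$ for $j<r$. If the $j$-th occurrence is $f(\gamma s)$, draw an edge of weight $1$ and label $\gamma^{-1}$ from $u_j$ to a vertex representing the clause containing it. At each $u_j$, one weight is the sum of the others. Hence (1) holds at these vertices exactly when all their non-loose edges carry one common sign function, which we call $f$, and the loose edge carries $-f$.

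To a clause vertex with cutoff $\chi$, attach loose edges of weights $1+\chi$ and $2+\chi$. Their possible signed sums are $\pm1$ and $\pm(3+2\chi(s))$. The three entering edges sum to $\pm1$ if the clause holds at $s$, and to $\pm3$ otherwise. So the vertex can be balanced exactly when the clause holds or $\chi(s)=0$.

Finally, take two copies of this graph. Replace each loose edge and its twin by one edge from the first copy to the second. A solution on the first copy extends to the whole graph by using opposite signs on the inner edges of the second copy. Conversely, any solution restricts to the first copy. All degrees are at most five. ∎

### 3.2 Drawings with Zero Area

Write $p\wedge p'=pp'^T-p'p^T$. The **area** of a polygonal arc with successive vertices $p_0,\dots,p_n$ is the antisymmetric matrix $\sum_i p_{i-1}\wedge p_i$. Subdividing a segment does not change it. Let

$$\Omega=\{(a,b,t)\in\mathbb R^3: a,b\ge0,\ a+b>0\}.$$

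**Lemma 3.4.** *Given a finite loopless directed multigraph of maximum degree at most six, one can compute an embedding of it in $\Omega$, along unit edges of $\mathbb Z^3$, with the following property. Each edge is a concatenation of three arcs of area zero. The first arc ends on the wall $\{a=0\}$ and the second ends on the wall $\{b=0\}$.*

*Proof.* There are six coordinate directions at each point, and finitely many segments do not disconnect $\Omega$. So we can embed the graph using axis-parallel polygonal arcs with rational corners, each edge visiting the two walls in the required order. We may assume that each of the three arcs of each edge contains segments parallel to all three axes in the interior of $\Omega$.

It remains to correct the areas. To *push* a segment of length $\ell$ and direction $e$ by $he'$, where $e'\perp e$, is to replace it by the other three sides of the resulting rectangle. This changes the area by $\pm2\ell h\,e\wedge e'$.

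Let $e,e',e''$ be the coordinate vectors in some order. Choose a small cube in the interior of $\Omega$ that meets the drawing only in a segment of the given arc, parallel to $e$ and passing through its center. Inside it, push $N$ disjoint rational subsegments by $\varepsilon e'$, with $\varepsilon$ small, rational and independent of $N$. This creates $N$ teeth and changes the area by an amount bounded independently of $N$.

Now push the middle half of the outgoing side of every tooth by $he''$, where $|h|\le\varepsilon$. The arc stays simple, and its area changes by $\pm N\varepsilon h\,e'\wedge e''$.

Do this in three disjoint cubes, one for each direction $e$. The three matrices $e'\wedge e''$ form a basis of the antisymmetric matrices. So for large $N$, three rational heights $h$ can be chosen to make the area exactly zero. After treating every arc, multiply the drawing by a common denominator.

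The required properties of a lattice drawing are decidable, so one can be found by exhaustive search. ∎

Fix a balance problem and such a drawing. Let $D$ be an integer bounding both the number of unit edges in the drawing and the norms of its points. From now on $c,C>0$ depend only on $d$, and matrices carry the Frobenius norm.

For an edge $e$ with label $\gamma$, and for $s\in S$, define linear isometric embeddings $\mathbb R^3\to\mathbb R^m\times\mathbb R^m\times\mathbb R$ by

$$E_1(s)(a,b,t)=(as,\,bs,\,t),\quad E_2(s)(a,b,t)=(a\gamma s,\,bs,\,t),\quad E_3(s)(a,b,t)=(a\gamma s,\,b\gamma s,\,t).$$

Let $p_0,\dots,p_n$ be the lattice points along $e$. Put

$$y_{e,i}(s)=E_k(s)p_i\ \text{ if $p_i$ is on the $k$-th arc},\qquad x_{e,i}(s)=\tfrac12\big(y_{e,i-1}(s)+y_{e,i}(s)\big).$$

The definitions agree where two arcs meet, because those points lie on the walls. Each of these maps parametrizes a sheet. We call the sheet of $x_{e,i}$ *adjacent* to the sheets of $y_{e,i-1}$ and $y_{e,i}$.

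The map $\rho(z,z',t)=(\|z\|,\|z'\|,t)$ is $1$-Lipschitz. It sends the sheet of $y_{e,i}$ to $p_i$, and the sheet of $x_{e,i}$ to the midpoint of $p_{i-1}$ and $p_i$. So the sheets are disjoint, except that all edges at a vertex $(a,b,t)$ share the sheet $\{(as,bs,t):s\in S\}$. The point of this sheet with parameter $s$ is $y_{e,0}(s)$ if $e$ leaves the vertex, and $y_{e,n}(\gamma_e^{-1}s)$ if $e$ enters it.

Let $X_0$ and $Y_0$ be the unions of the $x$-sheets and the $y$-sheets. Define

$$\mu_0=\sum_{e}\sum_{i\ge1}(x_{e,i})_\#(w_e\lambda),\qquad \nu_0=\frac12\sum_{e}\sum_{i\ge1}\big[(y_{e,i-1})_\#(w_e\lambda)+(y_{e,i})_\#(w_e\lambda)\big],$$

$$K_0=\big\{(x_{e,i}(s),y_{e,j}(s)) : e,\ i,\ s\in S,\ j\in\{i-1,i\}\big\},\qquad \Delta(x,y)=\|x-y\|^2-\tfrac14 .$$

We divide $\mu_0$ and $\nu_0$ by their common mass.

**Lemma 3.5.**

1. *Some coupling of $\mu_0$ and $\nu_0$ is supported on $K_0$. There is such a coupling induced by a map if and only if the balance problem is solvable.*
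2. *On $X_0\times Y_0$ we have $\Delta\ge0$, with equality exactly on $K_0$. On non-adjacent sheets, $\Delta\ge1$.*
3. *There are continuous matrix-valued functions $F$ on $X_0$ and $H$ on $Y_0$, of norm at most $CD^3$, such that $R(x,y)=xy^T-F(x)-H(y)$ satisfies $\|R\|\le CD^3\sqrt\Delta$.*

*Proof.* We omit the index $e$.

(1) Splitting the mass at $x_i(s)$ equally between $y_{i-1}(s)$ and $y_i(s)$ gives a coupling. A map with graph in $K_0$ is a choice of signs $\sigma_i(s)$, where $+1$ means $x_i(s)\mapsto y_i(s)$. It gives the correct measure on an intermediate sheet $y_i$ exactly when $\sigma_i=\sigma_{i+1}$ a.e. There is thus one sign function for each edge.

Up to normalization, an edge leaving a vertex contributes density $\frac12w(1-\sigma)$ at $s$ to the vertex sheet. An entering edge contributes $\frac12w(1+\sigma)$ evaluated at $\gamma^{-1}s$. The total equals the density of $\nu_0$ exactly when (1) holds.

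(2) The midpoint of a unit lattice edge has squared distance at least $5/4$ from every lattice point other than the two endpoints. Applying $\rho$ gives the claim for non-adjacent sheets.

For adjacent sheets, write $x=x_i(s)$ and $y=y_j(s')$, with $\rho(x)=(\bar a,\bar b,\bar t)$ and $\rho(y)=(a,b,t)$. Both points are defined using the same $E_k$, so

$$\Delta(x,y)=(a\bar a+b\bar b)\|s-s'\|^2\ge\tfrac12\|s-s'\|^2.\tag{2}$$

The inequality holds because one of $a,b$ is at least $1$, and the corresponding barred coordinate is at least $\frac12$.

(3) Suppressing $s$, set

$$H(y_i)=\tfrac12y_iy_i^T+\tfrac12\sum_{l=1}^i y_{l-1}\wedge y_l .$$

The part of the sum along the $k$-th arc is $E_k(\text{area})E_k^T=0$. Hence $H(y)=\frac12yy^T$ at both ends of every edge, and $H$ is well defined on the vertex sheets. Direct expansion gives

$$H(y_i)-H(y_{i-1})=x_i(y_i-y_{i-1})^T.$$

Therefore $F(x_i)=x_iy_i^T-H(y_i)$ also equals $x_iy_{i-1}^T-H(y_{i-1})$, and $R$ vanishes on $K_0$.

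The functions $F,H,R$ are bounded by $CD^3$, which proves the estimate on non-adjacent sheets. On adjacent sheets, $s'\mapsto R(x_i(s),y_j(s'))$ is $CD^3$-Lipschitz and vanishes at $s'=s$. The estimate follows from (2). ∎

### 3.3 Optimal Couplings

We now place many copies of this configuration far apart. Let $G$ be the group of $d\times d$ signed permutation matrices. Fix, depending only on $d$, a rational unit vector $v$ whose coordinates have distinct nonzero absolute values, with $v_1>0.99$. Then $G$ acts freely on $V=Gv$.

Every orthogonal map preserving $V$ belongs to $G$. Indeed, $V$ falls into $2d$ groups of diameter less than $0.3$, at mutual distances greater than $1$. Such a map permutes the barycenters of these groups, which are the vectors $\pm v_1e_i$.

Apply a rational reflection to the configuration so that the $t$-axis points along $v$. For an integer $L$, put

$$X=\bigcup_{g\in G}g(X_0+Lv),\qquad Y=\bigcup_{g\in G}g(Y_0+Lv).$$

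Let $\mu$ and $\nu$ be the averages of the corresponding copies of $\mu_0$ and $\nu_0$. Let $K$ be the union of the corresponding copies of $K_0$.

**Lemma 3.6.** *There is an integer $C_0$, depending only on $d$, such that the following holds for $L=C_0D^3$. The minimizers of (W) are the couplings supported on $K$. The minimizers of each of (Iso), (IP) and (Q) are the couplings $(\mathrm{id}\times g)_\#\pi$, with $g\in G$ and $\pi$ supported on $K$.*

*Proof.* We take $C_0$ large throughout. For a point $x$ in the copy indexed by $g$, write $\kappa(x)=gv$, so that $\|x-L\kappa(x)\|\le D$. If $\kappa(x)\neq\kappa(y)$, then $\Delta(x,y)\ge cL^2\ge1$. Thus $\Delta\ge0$ on $X\times Y$, with equality exactly on $K$. With Lemma 3.5(1), this settles (W).

For a coupling $\pi$, put

$$M(\pi)=\int xy^Td\pi,\qquad \delta(\pi)=\int\Delta\,d\pi,\qquad q(\pi)=\pi\{\kappa(x)\ne\kappa(y)\}.$$

Then $\delta\ge cL^2q$. Both measures are centered, since $-I\in G$. Expanding the objectives shows that (Iso), (IP) and (Q) amount to maximizing, respectively,

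$$\|M\|_*,\qquad \|M\|^2,\qquad \int\|x\|^2\|y\|^2d\pi+2\|M\|^2,\tag{3}$$

where $\|\cdot\|_*$ is the nuclear norm. All three are unchanged when $\pi$ is replaced by $(\mathrm{id}\times g)_\#\pi$.

*Step 1: the matrix $M$.* On the copy indexed by the identity, set

$$\tilde F(x+Lv)=F(x)+Lxv^T+L^2vv^T,\qquad \tilde H(y+Lv)=H(y)+Lvy^T.$$

Extend by $\tilde F(gx)=g\tilde F(x)g^T$, and likewise for $\tilde H$. The remainder $\tilde R=xy^T-\tilde F(x)-\tilde H(y)$ has norm at most $CD^3\sqrt\Delta$ within each copy, and at most $CL^2$ between different copies.

The matrix $\int\tilde F\,d\mu+\int\tilde H\,d\nu$ commutes with $G$, so it equals $\alpha I$ for some scalar $\alpha$. Hence $M(\pi)=\alpha I+\int\tilde R\,d\pi$. In particular, $M=\alpha I$ for every coupling supported on $K$. Taking traces gives $d\alpha=L^2+O(LD)$, so $\alpha\ge L^2/(2d)$.

For general $\pi$, the identity $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\frac14-\Delta$ gives $\operatorname{tr}M=d\alpha-\delta/2$. Also,

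$$\|M-\alpha I\|^2\le C(D^6\delta+L^4q^2)\le C(D^6+L^2q)\,\delta.$$

Since $\|M\|^2=d\alpha^2-\alpha\delta+\|M-\alpha I\|^2$, there is $\eta>0$, depending only on $d$, such that

$$\|M(\pi)\|^2\le d\alpha^2-\tfrac{\alpha}{2}\,\delta(\pi)\qquad\text{whenever }q(\pi)\le\eta.\tag{4}$$

*Step 2: the quartic term.* For $x\in X$, let $r_\pm(x)$ be the squared norms of its two partners in $K$. The parallelogram law gives $r_++r_-=2\|x\|^2+\frac12$. So

$$\Theta(x,y):=(\|y\|^2-r_+)(\|y\|^2-r_-)=-2\|x\|^2\|y\|^2+\|y\|^4-\tfrac12\|y\|^2+r_+r_- .$$

If $y$ lies on a copy of the sheet over $p=(a,b,t)$, then $\|y\|^2=L^2+2Lt+\|p\|^2$. Thus $\Theta=0$ on adjacent sheets of the same copy.

In general, the factors of $\Theta$ are within $D^2$ of $2L(t-t_+)$ and $2L(t-t_-)$, where $t,t_\pm$ are integers and $|t_+-t_-|\le1$. If $t\notin\{t_+,t_-\}$, the factors have the same sign. Otherwise one has absolute value at most $D^2$ and the other at most $3L$. So $\Theta\ge-3LD^2$. Since $\Delta\ge1$ on all pairs of sheets other than adjacent sheets of one copy, we get $\Theta\ge-3LD^2\Delta$ everywhere.

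It follows that $\int\|x\|^2\|y\|^2d\pi$ has one value $\beta$ on all couplings supported on $K$, and that in general

$$\int\|x\|^2\|y\|^2d\pi\le\beta+\tfrac32LD^2\delta\le\beta+\tfrac\alpha2\,\delta.\tag{5}$$

*Step 3: localization.* Let $\pi$ maximize one of the quantities in (3), and compare it with a coupling supported on $K$. We have $\|M\|_*\le\sqrt d\,\|M\|$, and the quartic term is $L^4+O(L^3D)$ for every coupling. In all three cases we obtain $\|M(\pi)\|^2\ge L^4/d-CL^3D$. Hence $N=\int\kappa(x)\kappa(y)^Td\pi$ satisfies $\|N\|^2\ge1/d-CD/L$.

The law of $(\kappa(x),\kappa(y))$ couples the uniform measure on $V$ with itself. That measure has covariance $I/d$, so every such self-coupling satisfies

$$\mathbb E\,\|\kappa(y)-dN^T\kappa(x)\|^2=1-d\|N\|^2 .$$

If the right side is zero, the self-coupling is induced by a linear map of $V$ onto itself. That map preserves the covariance, so it is orthogonal and lies in $G$.

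The self-couplings form a compact set depending only on $d$. So for large $C_0$ there is $g\in G$ with $\pi\{\kappa(y)\ne g\kappa(x)\}\le\eta$. Replacing $\pi$ by $(\mathrm{id}\times g^{-1})_\#\pi$, we may assume $q(\pi)\le\eta$.

If $\delta(\pi)>0$, then (4), (5) and $\|M\|_*\le\sqrt d\|M\|$ show that all three quantities in (3) are strictly smaller than on couplings supported on $K$. Thus $\delta(\pi)=0$, and $\pi$ is supported on $K$. Conversely, maximizers exist by compactness, and all couplings supported on $K$ have the same values in (3). So all of them are optimal. ∎

*Proof of Theorem 1.* Apply Lemmas 3.3 and 3.4, and construct $X,Y,\mu,\nu$ with $L=C_0D^3$. The integer $C_0$ is a fixed constant of the algorithm.

Composition with $g\in G$ preserves the property of being induced by a map. So by Lemma 3.6, each Euclidean problem is realized by a map exactly when some $\pi_\phi$ is supported on $K$. Such a map acts separately on each copy. By Lemmas 3.5(1) and 3.3, it exists exactly when the system is solvable. The assertions about the densities follow from the formulas for $\mu_0$ and $\nu_0$. ∎

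## 4 Complexity of the Euclidean Problems

Let $\zeta=(3+4i)/5$ and $\xi=(5+12i)/13$. Unique factorization in $\mathbb Z[i]$ shows that $\zeta^j\xi^k=1$ only for $j=k=0$. The next lemma lets a constraint system require that a set have positive measure.

**Lemma 4.1.** *Let $\theta\in\{\zeta,\xi\}$, and let $J$ be a measurable subset of the circle. There is a measurable sign function $g$ with $g(\theta s)=-g(s)$ for a.e. $s\notin J$ if and only if $J$ has positive measure.*

*Likewise, let $B$ be a measurable subset of the torus. There is a measurable sign function $g$ with $g(s,\theta s')=-g(s,s')$ a.e. outside $B$ if and only if almost every section $B_s$ has positive measure.*

*Proof.* If $J$ is null, then $g$ is invariant under the ergodic rotation $\theta^2$. It is therefore constant, which is a contradiction. Otherwise $n(s)=\min\{k\ge0:\theta^ks\in J\}$ is finite a.e., and $g=(-1)^n$ works. This choice is jointly measurable in a parameter, so the second statement follows from Fubini's theorem. ∎

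### 4.1 Circles

**Theorem 2.** *For each of (W), (Iso), (IP) and (Q), no algorithm decides whether the problem is realized by a map for a given pair of rational measures on circles in $\mathbb R^5$.*

*Proof.* By Theorem 1, it suffices to construct from a Turing machine an unconditional constraint system that is solvable exactly when the machine halts.

Take a machine with a one-sided, initially blank tape, whose head never leaves the tape. Write its configuration at time $j$ as a word $W_j={\vdash}\,a_1\cdots a_{j+2}\,{\dashv}$, indexed from $0$. The letter under the head also records the state. There is a computable local rule $\Lambda$ such that, before halting, letter $i$ of $W_{j+1}$ is $\Lambda$ applied to letters $i-1,i,i+1$ of $W_j$, for $1\le i\le j+2$. The word $W_{j+1}$ then ends with a blank and $\dashv$.

The unknowns are a function $f$, whose values are these symbols or an idle symbol $\circ$, two bits $r$ and $z$, and a sign $g$. Extend $\Lambda$ arbitrarily to all triples. Write $f_{i,j}=f(\zeta^i\xi^js)$, and similarly for the other unknowns. The constraints are:

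1. If $z_{0,0}=1$, then $f_{0,0}\cdots f_{3,0}=W_0$.
2. If $f_{0,0}$ records a non-halting state, then $r_{0,0}=1$. If neither $f_{0,0}$ nor $f_{1,0}$ is idle, then $r_{0,0}=r_{1,0}$.
3. If $r_{0,0}=1$, then $z_{0,1}=0$, and the next row is updated as follows. If $f_{0,0}={\vdash}$, then $f_{0,1}={\vdash}$. If $f_{0,0}={\dashv}$, then $f_{0,1}$ is blank and $f_{1,1}={\dashv}$. Otherwise $f_{0,1}=\Lambda(f_{-1,0},f_{0,0},f_{1,0})$.
4. If $z_{0,0}=0$, then $g_{0,1}=-g_{0,0}$.

Suppose the machine halts at time $n$. Choose an arc $J$ whose translates $\zeta^i\xi^jJ$, for $|i|,|j|\le n+5$, are disjoint. For $0\le j\le n$, write letter $i$ of $W_j$ on $\zeta^i\xi^jJ$, and put $r=1$ there if $j<n$. Elsewhere put $f=\circ$ and $r=0$. Let $z$ be the indicator of $J$, and take $g$ from Lemma 4.1. All constraints hold.

Suppose instead that the machine never halts and that a solution exists. Discarding a null set, we may assume that the constraints hold along entire orbits. By constraint 4 and Lemma 4.1, the set $J=\{z=1\}$ has positive measure. For $s\in J$, induction using constraints 1–3 shows that row $j$ begins with $W_j$, with $r=1$ along this word. Hence $\xi^{j+1}s\notin J$ for all $j\ge0$. This contradicts Poincaré recurrence. ∎

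**Remark 4.2.** Apply the construction to a machine that searches for a contradiction in ZFC. If ZFC is consistent, we obtain two finite weighted unions of circles for which no optimal map exists, although ZFC cannot prove this.

### 4.2 Tori

Circles already encode the halting problem. With tori we can determine the exact complexity.

**Theorem 3.** *For each of (W), (Iso), (IP) and (Q), the set of pairs of rational measures on tori in $\mathbb R^9$ for which the problem is realized by a map is $\Sigma^1_1$-complete.*

We first record the upper bound.

**Lemma 4.3.** *For each Euclidean problem, being realized by a map is a $\Sigma^1_1$ property of pairs of rational measures. It is an analytic property of pairs of probability measures on a fixed ball.*

*Proof.* On a fixed ball, the integrands are Lipschitz. By gluing couplings, the optimal value is Lipschitz in $(\mu,\nu)$ for the Wasserstein distance $\mathrm W_1$. For rational measures it is therefore computable to any precision by discretization.

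Polynomial maps with rational coefficients are dense in $L^4(\mu;\mathbb R^d)$, and the cost of a map is continuous in this space. So an optimal map exists if and only if there is a sequence of such polynomial maps $\phi_n$ such that:

- $\|\phi_{n+1}-\phi_n\|_{L^4(\mu)}\le2^{-n}$ for all $n$;
- $\mathrm W_1((\phi_n)_\#\mu,\nu)\to0$;
- the cost of $\phi_n$ tends to the optimal value.

Each quantity here is continuous in $(\mu,\nu)$, and uniformly computable for rational measures. The three conditions are thus Borel, respectively arithmetical, in the measures and the sequence. ∎

Write points of the torus as pairs $(s,s')$ of points of the circle. The group $\Gamma$ contains multiplication of either coordinate by $\zeta$, and the interchange of coordinates. By ergodicity, the constraint $f(s,\zeta s')=f(s,s')$ makes an unknown a function of $s$ alone. Using the interchange, we may also evaluate it at $s'$. So constraint systems may involve unknown functions and sets on the circle as well as on the torus.

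*Proof of Theorem 3.* Given a tile set and a tile $\tau_0$, we construct an unconditional system that is solvable exactly when Harel's problem has a positive answer. Theorem 1 and Lemma 4.3 then finish the proof.

The unknowns are a subset $J$ of the circle, a relation $E$ on the circle, tile-valued functions $\tau(s)$ and $h(s,s')$, and the auxiliary signs of Lemma 4.1. The constraints are:

1. $J$ has positive measure.
2. $E(s,s')$ holds if and only if either $s\in J$, or $s,s'\notin J$ and $E(\zeta s,\zeta s')$ holds.
3. If $E(s,s')$ and $E(s',s)$ hold, then $\tau(s)=\tau(s')$.
4. If $s'\in J$, then $h(s,s')=\tau(s)$. If $s\notin J$, then $h(\zeta s,s')$ fits to the left of $h(s,s')$. If $s'\notin J$, then $h(s,\zeta s')$ fits below $h(s,s')$.
5. For a.e. $s$, the set of $s'$ for which $E(s',s)$ fails and $\tau(s')=\tau_0$ has positive measure.

Constraints 1 and 5 are expressed through Lemma 4.1.

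Suppose a solution exists, and let $n(s)=\min\{k\ge0:\zeta^ks\in J\}$. By induction on $n(s)$, constraint 2 says that $E(s,s')$ is a.e. equivalent to $n(s)\le n(s')$. Constraint 5 makes $n$ essentially unbounded. Since $\zeta\{n=k+1\}\subset\{n=k\}$, every level set of $n$ has positive measure.

By constraint 3, $\tau$ is a.e. equal to some tile $t_k$ on $\{n=k\}$. By constraint 5, $t_k=\tau_0$ for infinitely many $k$. For a.e. $(s,s')$ with $n(s)=n(s')=k$, constraint 4 shows that

$$(i,j)\mapsto h(\zeta^{k-i}s,\zeta^{k-j}s')$$

tiles $\{0,\dots,k\}^2$ with bottom row $t_0,\dots,t_k$. Compactness gives a tiling of $\mathbb N\times\mathbb N$ with bottom row $(t_k)$.

Conversely, let $t(i,j)$ be a tiling of the required kind. Choose arcs $I_k$, $k\ge 0$, of measure $2^{-k-2}/(k+1)$, and let $J$ be the complement of $\bigcup_k\bigcup_{0\le i\le k}\zeta^iI_k$. Then $J$ has measure at least $\frac12$, and $n>k$ on $I_k$. So every level set of $n$ has positive measure. Let $E(s,s')$ mean $n(s)\le n(s')$, and put $\tau(s)=t(n(s),0)$ and $h(s,s')=t(n(s),n(s'))$. This solves the system. ∎

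### 4.3 Smooth Densities on Fixed Surfaces

**Theorem 4.** *There are finite disjoint unions of flat tori $X,Y\subset\mathbb R^9$ with the following property. Give the space of pairs of smooth positive probability densities on $X$ and $Y$ the $C^\infty$ topology. For each of (W), (Iso), (IP) and (Q), the set of pairs for which the problem is realized by a map is complete analytic.*

*Proof.* The set is analytic by Lemma 4.3.

Enumerate the finite sequences of natural numbers as $u_0,u_1,\dots$, without repetition. Choose disjoint open arcs $I_0,I_1,\dots$ whose union has full measure. Let $\chi_{k,l}\ge0$ be a smooth function on the torus that is positive exactly on $I_k\times I_l$ and has $C^{k+l}$ norm at most $2^{-k-l}$.

For a tree $\mathsf T$, call $(k,l)$ *bad* unless $u_k$ and $u_l$ both belong to $\mathsf T$ and one extends the other. Put

$$\chi_{\mathsf T}=\sum_{(k,l)\text{ bad}}\chi_{k,l},\qquad \chi=\sum_{l\le k}\chi_{k,l}.$$

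The map $\mathsf T\mapsto\chi_{\mathsf T}$ is continuous into $C^\infty$. Consider the following system, whose unknowns are a subset $A$ of the circle, a subset $B$ of the torus, and an auxiliary sign for Lemma 4.1:

1. Where $\chi_{\mathsf T}(s,s')>0$, the points $s$ and $s'$ are not both in $A$.
2. Where $\chi(s,s')>0$, we have $(s,s')\notin B$.
3. If $(s,s')\in B$, then $s'\in A$.
4. Almost every section $B_s$ has positive measure.

In any solution, constraints 2–4 force $A$ to meet infinitely many arcs $I_l$ in positive measure. By constraint 1, the corresponding $u_l$ form an infinite chain in $\mathsf T$. So $\mathsf T$ has an infinite branch.

Conversely, given a branch, let $A$ be the union of the arcs indexed by its nodes, and let $B=\bigcup_{k<l}I_k\times(A\cap I_l)$. This gives a solution.

The finite data does not depend on $\mathsf T$. Theorem 1 therefore gives fixed surfaces $X,Y$ and a continuous reduction from the set of trees with an infinite branch. ∎

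## 5 The Embedding Formulation

We now turn to distances whose network functions are metrics. For non-atomic mm-spaces and finite $p$, we have $\mathrm{GM}^{\mathrm{em}}_p=\mathrm{GW}^{\mathrm{em}}_p$ [12, Theorem 4]. Attainment is again much more complicated.

**Theorem 5.** *There are compact metric spaces $X'$ and $Y'$ such that, for every $p\in[1,\infty]$, the following set is not Borel in the weak topology: the set of pairs of fully supported non-atomic probability measures on $X'$ and $Y'$ for which $\mathrm{GW}^{\mathrm{em}}_p$ is realized by a map. The same holds for $\mathrm{GW}_\infty$.*

*Proof.* Take $X_0,Y_0,K_0,\mu_0,\nu_0$ from Section 3.2, for the system used in Theorem 4. Only the measures depend on the tree $\mathsf T$, and they do so continuously. A coupling supported on $K_0$ always exists. One induced by a map exists exactly when $\mathsf T$ has an infinite branch.

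*Describing $K_0$ by inequalities.* There are finitely many Lipschitz functions with

$$K_0=\{(x,y): f_a(x)\le g_a(y)\text{ for }a=1,\dots,n\}.$$

To see this, consider one pair of sheets $P,P'$. If they are not adjacent, take $f=1$ on $P$ and $g=0$ on $P'$. If they are adjacent, $K_0\cap(P\times P')$ is the graph of a Lipschitz map $\psi$. Take the pairs $(f,g)=(\psi_k(x),y_k)$ and $(-\psi_k(x),-y_k)$ for all coordinates $k$. Extend each $f$ by a very negative constant and each $g$ by a very positive constant, so that the inequality holds outside $P\times P'$.

After rescaling the metrics and functions, we may assume that $X_0$ and $Y_0$ have diameter at most $1$, and that all $f_a,g_a$ are $1$-Lipschitz with values in $[-1,1]$.

*Enforcing the inequalities.* Form $X_1$ and $Y_1$ by adjoining circles $C_1,\dots,C_n$ of diameter $1$ to $X_0$ and to $Y_0$. Points on different circles are at distance $10$. For $z\in C_a$, set

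$$d(x,z)=12+f_a(x),\qquad d(y,z)=10+g_a(y).$$

These are metrics: distances between blocks lie in $[9,13]$ and are $1$-Lipschitz within blocks. Give the $n+1$ blocks distinct fixed masses, the same in both spaces. Use multiples of $\mu_0$, $\nu_0$ and uniform measures on them.

A coupling with $\mathrm{dis}_\infty\le2$ must match blocks bijectively, and the masses force it to match corresponding blocks. For such a coupling, comparing $(x,y)\in X_0\times Y_0$ with a point of $C_a\times C_a$ gives distortion $2+f_a(x)-g_a(y)$. All other comparisons give at most $1$. So $\mathrm{dis}_\infty\le2$ exactly when the coupling matches corresponding blocks and its restriction to $X_0\times Y_0$ is supported on $K_0$.

*Fixing the optimal value.* Let $X'$ consist of three copies of $X_1$ at mutual distance $20$. Let $Y'$ consist of three copies of $Y_1$ at mutual distance $22$. Give each copy mass $\frac13$.

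If $y,y'$ lie in different copies, then $d(y,y')-d(x,x')\ge2$ for all $x,x'$. So every coupling has $\mathrm{dis}_\infty\ge2$. Equality holds exactly when the coupling matches the copies bijectively, each by a coupling of the kind just described. Thus $\mathrm{GW}_\infty=2$, and it is realized by a map exactly when $\mathsf T$ has an infinite branch.

Now take any embeddings into a space $Z$ and any coupling $\pi$. The triangle inequality gives

$$|d(x,x')-d(y,y')|\le d_Z(x,y)+d_Z(x',y').\tag{6}$$

Let $m_i$ be the minimum of $d_Z$ on the part of $\operatorname{supp}\pi$ over the $i$-th copy of $Y_1$. By (6), $m_i+m_j\ge2$ for $i\ne j$. Hence

$$\|d_Z\|_{L^p(\pi)}\ge\|d_Z\|_{L^1(\pi)}\ge\tfrac13(m_1+m_2+m_3)\ge1 .$$

Equality throughout forces $m_1=m_2=m_3=1$, and then $d_Z\equiv1$ on $\operatorname{supp}\pi$ by continuity. In that case (6) gives $\mathrm{dis}_\infty(\pi)\le2$.

Conversely, if $\mathrm{dis}_\infty(\pi)=2$, the standard gluing

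$$d_Z(x,y)=\min_{(x',y')\in\operatorname{supp}\pi}\big(d(x,x')+1+d(y',y)\big)$$

defines a metric on $X'\sqcup Y'$ that equals $1$ on $\operatorname{supp}\pi$. So $\mathrm{GW}^{\mathrm{em}}_p=1$, and its optimal couplings are those of $\mathrm{GW}_\infty$.

Each set in the statement therefore has a complete analytic set as a continuous preimage, and is not Borel. ∎

**Remark 5.1.** Our Euclidean measures are singular with respect to the ambient Lebesgue measure. For (W), (Iso) and (IP) this is unavoidable, by [3, 4]. We do not know whether (Q) is undecidable for absolutely continuous measures, or whether the dimensions $5$ and $9$ can be lowered. We also leave open the analogue of Theorem 5 for $\mathrm{GW}_p$ with $p<\infty$ and unsquared metrics. Lemma 3.5(3) cancels finitely many moments, which suffices for (IP) and (Q) because their kernels have finite rank.
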